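\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{An Elementary Proof of the Uniform Bound for $k$-NN Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging the labels of the $k$ nearest training points estimates the conditional class probability uniformly over the feature space. Bahri and Jiang use a finite-sample form of this fact to justify locally adaptive label smoothing. We prove their theorem in about a page, with the same hypotheses and constants, taking only the inequalities of Markov and Hoeffding as given. One extra random point controls all the $k$-NN radii, and each $k$-NN set is encoded by at most $D+2$ linear equations, where $D$ is the dimension.
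\end{abstract}

\section{Introduction}

Locally adaptive label smoothing \citep{bahri2021} mixes each training label with the average label of its nearest neighbors. The main theorem behind the method, Theorem~1 of that paper, says that this average is close to the optimal soft label at all points simultaneously.

At a single point such a bound is easy: the neighbors are nearby, and their label noise averages out. The work lies in making both statements uniform, and the original proof imports a result for each. The first is a relative Vapnik--Chervonenkis (VC) deviation bound for balls. It rests on symmetrization, Sauer's lemma and the VC dimension of balls. The second is a count of the cells in an arrangement of perpendicular bisectors.

We keep the usual split into bias and noise and dispense with both imports. The contributions are these:
\begin{itemize}
\item We derive the uniform radius bound from a binomial tail bound at \emph{one} random point. If some ball contains too few sample points, a fresh draw has a polynomially large chance of landing near its center and detecting this. No net, symmetrization or union bound enters this step.
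\item We count the $k$-NN sets by one paragraph of linear algebra. It needs no VC theory, induction or general position, and it covers ties. This also repairs the original proof, whose counting lemma is false as stated (Section~\ref{sec:analysis}).
\end{itemize}

\section{Related Works}

We first compare with earlier proofs and then record where our two ingredients come from.

{\bf Uniform $k$-NN Bounds.} The proof of \citet{bahri2021} follows \citet{jiang2019}, using Lemma~7 of \citet{chaudhuri2010} for the radius. \citet{kpotufe2011}, \citet{xue2017} and, more recently, \citet{bettinger2026} obtain uniformity from the VC dimension of the neighborhoods. \citet{portier2021} uses Talagrand-type inequalities for VC classes.

The closest result is Theorem~15 of \citet{singh2021}. It handles the radius with a covering number and the noise with a shattering coefficient, and its bias term is larger by a factor $2^\alpha$. To reach Theorem~\ref{thm:main} along that route, one would build a finer net, bound its size by packing, and then bound the shattering coefficient of balls. Every earlier proof we know of uses a VC inequality or a net for the radius, together with Sauer's lemma or a hyperplane arrangement for the noise. The proof below uses none of these.

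{\bf Random Coverage.} Moving the center of a sparsely populated ball while shrinking its radius is the standard step in net arguments, as in \citet{reznikov2015}. We average over the new center instead of choosing it from a net. The exchange of expectations involved is the classical formula of \citet{robbins1944} for the mean measure of a random set.

{\bf Threshold Functions.} Writing a ball as a linear threshold function of $(x,|x|^2)$ is standard, and counts sharper than ours are classical \citep{cover1965,dudley1979}. Our count is the basic feasible solution argument of linear programming, applied to threshold functions by \citet{muroga1961}. Describing a set by a few labeled points is the idea of sample compression \citep{littlestone1986}. We claim none of these devices as new. Our contribution is the short, complete proof that they give together.

\section{Algorithm}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. The features have law $\mathcal{P}$, with density $p_X$ on a compact set $\X\subseteq\R^D$. The labels lie in $\{0,1\}$, and $\P(y_i=1\mid x_i)=\eta(x_i)$. Write $B(x,s)$ for the closed Euclidean ball and $v_D$ for the volume of the unit ball. The part of the smoothing algorithm that the theorem concerns is the following estimator.

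\begin{definition}[$k$-NN label]\label{def:knn}
For an integer $1\le k\le n$ and $x\in\X$, let $r_k(x)$ be the $k$-th smallest of the distances $|x_i-x|$, and set
\begin{align*}
N_k(x):=\{i:|x_i-x|\le r_k(x)\},\qquad
\eta_k(x):=\frac{1}{|N_k(x)|}\sum_{i\in N_k(x)}y_i.
\end{align*}
\end{definition}

The sample points are almost surely distinct, so this agrees with the definition of \citet{bahri2021}. As there, all tied points are included, and so $|N_k(x)|\ge k$.

\section{Theoretical Analysis}\label{sec:analysis}

The hypotheses and the conclusion below are those of \citet[Assumption~1 and Theorem~1]{bahri2021}. Their second theorem, which concerns a different target function when $k$ is proportional to $n$, is not treated here.

\begin{assumption}\label{ass}
There are constants $\omega,r_0,C_\alpha>0$ and $0<\alpha\le1$ with the following properties.
\begin{itemize}
\item Support: $\mathrm{Vol}(\X\cap B(x,s))\ge\omega v_Ds^D$ whenever $x\in\X$ and $0<s<r_0$.
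\item Density: $p_{X,0}:=\inf_{x\in\X}p_X(x)$ is positive.
\item Smoothness: $|\eta(x)-\eta(x')|\le C_\alpha|x-x'|^\alpha$ whenever $x,x'\in\X$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, fix $0<\delta<1$ and a positive integer $k$ with
\begin{align*}
2^8D\log^2(4/\delta)\log n\le k\le\tfrac12\,\omega\,p_{X,0}\,v_D\,r_0^D\,n.
\end{align*}
With probability at least $1-\delta$,
\begin{align*}
\sup_{x\in\X}|\eta_k(x)-\eta(x)|
\le C_\alpha\left(\frac{2k}{\omega v_Dn\,p_{X,0}}\right)^{\alpha/D}
+\sqrt{\frac{2\log(4D/\delta)+2D\log n}{k}}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app}, and it gives slightly more. Put $\Lambda:=\log(3/\delta)+(D+2)\log(2n)$. By inequality~\eqref{eq:tail} there, the lower bound on $k$ can be relaxed to $k\ge4\Lambda$, and the last term can be reduced to $\sqrt{\Lambda/(2k)}$.

The original proof uses the claim that there are at most $Dn^D$ distinct $k$-NN sets \citep[Lemma~3]{jiang2019}. Because of ties, this already fails on $\X=[0,1]$. There, every run of $k$ or $k+1$ consecutive sample points is the $k$-NN set of the midpoint of its two ends. This gives $2(n-k)+1>n$ sets whenever $k\le n/2$. We prove the bound $(2n)^{D+2}$ instead. The constants in the theorem survive because labels in $[0,1]$ allow a Hoeffding exponent four times the one used originally.

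\section{Conclusion}

The uniform guarantee for $k$-NN labels follows from two elementary facts. A large $k$-NN radius anywhere can be detected from a random point, and a $k$-NN set can be recovered from at most $D+2$ sample points carrying one bit each. With these facts, scalar tail bounds give the theorem with its original constants.

\appendix
\section{Proofs}\label{app}

We use the inequality of \citet{hoeffding1963} in this form: the average of $m$ independent $[0,1]$-valued variables differs from its mean by more than $t>0$ with probability at most $2e^{-2mt^2}$. Set
\begin{align*}
r:=\left(\frac{2k}{\omega v_Dn\,p_{X,0}}\right)^{1/D},\qquad M:=(2n)^{D+2}.
\end{align*}
The upper bound on $k$ says that $r\le r_0$, so Assumption~\ref{ass} gives
\begin{align}\label{eq:mass}
\mathcal{P}(B(x,\theta r))\ge\theta^D\cdot\frac{2k}{n}\qquad(x\in\X,\ 0<\theta<1).
\end{align}
Letting $\theta\to1$ shows that $n\ge2k\ge2$.

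\begin{lemma}\label{lem:radius}
The event $F:=\{\sup_{x\in\X}r_k(x)>r\}$ has probability at most $Me^{-k/4}$.
\end{lemma}

\begin{proof}
Draw $z\sim\mathcal{P}$ independently of the sample, and let $K$ be the number of sample points in $B(z,r-r/n)$. Given $z$, the variable $K$ is binomial with parameters $n$ and $p$, where $np\ge2k(1-1/n)^D\ge2k-D$ by \eqref{eq:mass} and $2k\le n$. Markov's inequality gives
\begin{align*}
\P(K<k\mid z)\le2^k\,\E[2^{-K}\mid z]=2^k(1-p/2)^n\le2^ke^{-k+D/2}\le2^De^{-k/4}.
\end{align*}
Now fix instead a sample in $F$. Some ball $B(x,r)$ with $x\in\X$ then contains fewer than $k$ sample points, so $K<k$ whenever $z\in B(x,r/n)$. By \eqref{eq:mass}, $z$ lands there with probability at least $n^{-D-1}$. Hence
\begin{align*}
n^{-D-1}\,\P(F)\le\P(K<k)\le2^De^{-k/4},
\end{align*}
and $2^Dn^{D+1}\le M$.
\end{proof}

\begin{lemma}\label{lem:count}
For any $x_1,\dots,x_n$, there are at most $M$ distinct sets $N_k(x)$.
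\end{lemma}

\begin{proof}
The vectors $(a|x_i|^2+\langle b,x_i\rangle+c)_{i=1}^n$, with $a,c\in\R$ and $b\in\R^D$, form a subspace $V\subseteq\R^n$ of dimension $d\le D+2$. Fix $x$. Some $u\in V$ satisfies
\begin{align}\label{eq:rep}
u_i\le0\ \text{ for } i\in N_k(x),\qquad u_i\ge1\ \text{ for } i\notin N_k(x),
\end{align}
namely a large multiple of $(|x_i-x|^2-r_k(x)^2)_{i=1}^n$. Choose such a $u$ for which $T:=\{i:u_i\in\{0,1\}\}$ is as large as possible.

No other vector of $V$ agrees with $u$ on $T$. Otherwise, along the line through the two vectors, the coordinates in $T$ would be constant while some other coordinate took every real value. Move along this line from $u$ to the nearest point at which a coordinate outside $T$ equals $0$ or $1$. No coordinate has entered $(0,1)$, so \eqref{eq:rep} still holds and $T$ has grown, a contradiction.

Thus $u$ is the unique solution in $V$ of some of the $2n$ equations $u_i=0$, $u_i=1$. Since $\dim V=d$, some $d$ of these equations already determine it. This leaves at most $(2n)^d\le M$ possibilities for $u$ as $x$ varies, and $u$ determines $N_k(x)$ by \eqref{eq:rep}.
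\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Smoothness of $\eta$ gives, for every $x\in\X$,
\begin{align*}
|\eta_k(x)-\eta(x)|\le C_\alpha r_k(x)^\alpha+\Bigg|\frac{1}{|N_k(x)|}\sum_{i\in N_k(x)}(y_i-\eta(x_i))\Bigg|.
\end{align*}
Given the features, the labels are independent with means $\eta(x_i)$. By Lemma~\ref{lem:count}, $N_k(x)$ then ranges over at most $M$ fixed sets, each of size at least $k$. Apply Hoeffding's inequality to each set, and Lemma~\ref{lem:radius} to the first term. For every $t>0$ this yields
\begin{align}\label{eq:tail}
\P\Big(\sup_{x\in\X}|\eta_k(x)-\eta(x)|>C_\alpha r^\alpha+t\Big)\le M\big(e^{-k/4}+2e^{-2kt^2}\big).
\end{align}

It remains to insert the constants, and only here is the lower bound on $k$ used. Let $L:=\log(4/\delta)+\log D+D\log n$ and $t:=\sqrt{2L/k}$, so that $C_\alpha r^\alpha+t$ is the bound in the theorem. Since $n\ge k\ge2^8\log2>8$, we have $M\le(2n)^{3D}\le n^{4D}$. Each of the three terms of $L$ is at most $D\log^2(4/\delta)\log n\le k/2^8$, so $k/4\ge4L=2kt^2$. The right side of \eqref{eq:tail} is therefore at most
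\[
3n^{4D}e^{-4L}=3\left(\frac{\delta}{4D}\right)^4<\delta.\qedhere
\]
\end{proof}

\end{document}
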